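# THE BEST RATE FOR A CONVEXLY PENALIZED SUPPORT VECTOR MACHINE ON SPARSE GAUSSIAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Many convex penalties have been proposed for the support vector machine (SVM) when $p\gg n$, among them the elastic net of the doubly regularized SVM (DrSVM). We determine how much accuracy the choice of penalty can buy. The inputs are standard Gaussian, the Bayes boundary passes through the origin and involves $s$ variables, and the labels are noise-free or carry small logistic noise. We assume that $s$ exceeds a constant, $r=s\log p/n$ is below a constant, and $p$ is at least $n$ to a fixed power greater than one. For noise-free labels, a suitably tuned DrSVM has test error $O(r^{2/3})$. In the worst case over the boundary, no convex penalty fixed in advance improves this order, even with oracle tuning. The penalty need not be symmetric, separable or smooth. The bound omits only solutions that minimize the loss and the penalty simultaneously, and solutions whose log-norm exceeds a small power of $p$ in absolute value. The same results hold for the logistic loss. Since error $r$ is known to be attainable up to logarithms, the gap is polynomial. The exponent is set by the tail of the loss: for generalized distance-weighted discrimination with index $0<q<1$ it becomes $(q+1)/(2q+1)$, and the elastic net again attains it.

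*Key words and phrases:* Convex penalty, elastic net, lower bound, $p\gg n$, rate of convergence, SVM.

## 1. Introduction

Given training data $(x_1,y_1),\ldots,(x_n,y_n)$ with $x_i\in\mathbb R^p$ and $y_i\in\{1,-1\}$, many linear classifiers are fitted by solving

$$\min_\beta\ \sum_{i=1}^n\phi(y_ix_i^{\mathsf T}\beta)+\frac{\lambda_2}{2}\|\beta\|^2+\lambda_1P(\beta).\tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and the loss $\phi$ and the penalty $P$ are convex. The hinge loss $\phi(u)=(1-u)_+$ with $\lambda_1=0$ gives the standard support vector machine (SVM). Taking $P=\|\cdot\|_1$ and $\lambda_2=0$ gives the $L_1$-norm SVM (Zhu, Rosset, Hastie and Tibshirani (2004)). Wang, Zhu and Zou (2006) kept both terms, which together form the elastic net of Zou and Hastie (2005). Their doubly regularized SVM (DrSVM) had the smallest test error of the three in simulations, even with independent inputs.

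Each of these steps keeps the loss and changes the penalty. We ask how far such steps can go.

### 1.1. The model and earlier results

Let the observations be independent, with

$$x_i\sim N(0,I_p),\qquad \Pr(y_i=1\mid x_i)=S(x_i^{\mathsf T}w/\sigma),\qquad S(u)=\frac1{1+e^{-u}}.\tag{2}$$

The unit vector $w$ has at most $s$ non-zero entries. The case $\sigma=0$ means $y_i=\operatorname{sign}(x_i^{\mathsf T}w)$. The classes are balanced, and we fit no intercept.

Let $\theta(\beta)$ be the angle between $\beta$ and $w$, with $\theta(0)=\pi/2$. Then $\theta(\beta)/\pi$ is the probability of disagreeing with the Bayes rule, which is the test error when $\sigma=0$. Throughout,

$$d=s\log p,\qquad r=d/n.$$

For $\sigma=0$, Kolleck and Vybíral (2017) analyzed the $L_1$-norm SVM and the DrSVM and obtained error of order $n^{-1/4}$. Genzel and Stollenwerk (2020) improved the rate for constrained hinge loss minimization to $n^{-1/2}$. Stojanovic, Donhauser and Yang (2022) showed that the hard-margin $L_1$-norm SVM has error of order $n^{-1/3}$, up to logarithms. In contrast, iterative hard thresholding, which is not of the form (1), attains $r+\sqrt{r\sigma}$ up to logarithms (Matsumoto and Mazumdar (2024, 2025)). Two questions remain.

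1. What is the true rate of a well-tuned DrSVM?
2. Could some other convex penalty close the gap to $r$?

The closest lower bounds for whole classes of penalties concern linear regression. Zhang, Wainwright and Jordan (2017) treat separable penalties on a specially constructed design. Celentano and Montanari (2022) treat permutation-invariant convex penalties on Gaussian designs with $n$ proportional to $p$. Our bound concerns the exponent of the rate, and it assumes no structure of the penalty beyond convexity.

### 1.2. The best convex penalty

Let $\phi:\mathbb R\to\mathbb R$ be convex, non-increasing and non-constant, and let $\psi\ge0$ be minus its left derivative. For $\kappa>1$, write $\phi\in\mathcal L_\kappa$ if $\psi^{-1/\kappa}$ is convex, with the value $+\infty$ where $\psi=0$.

If $\psi$ is log-concave, then $\phi\in\mathcal L_\kappa$ for every $\kappa$. This covers the hinge, Huberized hinge, squared hinge, logistic and exponential losses. Generalized distance-weighted discrimination (DWD; Marron, Todd and Ahn (2007), Wang and Zou (2018)) with index $q>0$ has $\psi(u)=\max(1,u/u_0)^{-q-1}$ for some $u_0>0$. It belongs to $\mathcal L_{q+1}$.

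Define

$$\epsilon_\kappa=\sqrt{r\max(\sigma,b_\kappa)},\qquad 
b_\kappa=\begin{cases}r^{1/3},&\kappa>2,\\ \{r/\log^2(1/r)\}^{1/3},&\kappa=2,\\ r^{1/(2\kappa-1)},&1<\kappa<2.\end{cases}\tag{3}$$

Suppose that $r$ and $\sigma$ are small, $s$ exceeds a constant, and $n\le p^{1-\nu}$ for a fixed $\nu>0$. We show that, for any loss in $\mathcal L_\kappa$, every fixed convex penalty has worst-case error at least of order $\epsilon_\kappa$. The bound holds simultaneously for all tuning parameters. It omits only solutions that minimize both the loss and the penalty, and those with $|\log\|\hat\beta\||>p^{\nu/8}$. For the DrSVM, no omissions are needed. We also show that the elastic net attains $\epsilon_\kappa$ for each loss in Table 1.

Table 1. The best worst-case order of the test error over convex penalties, for $\sigma=0$ and under the restrictions above.

| Loss | Best order |
|---|---|
| Hinge, Huberized hinge, logistic, DWD with $q>1$ | $r^{2/3}$ |
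| DWD with $q=1$ | $r^{2/3}/\log^{1/3}(1/r)$ |
| DWD with $0<q<1$ | $r^{(q+1)/(2q+1)}$ |

Informally, a convex penalty that admits many sparse vectors must also admit their averages. These averages are short and dense, so they can move the training margins while barely changing the classifier. For the hinge loss, this forces a margin of relative width at least $r^{1/3}$. A margin of width $b$ in turn costs an error of $\sqrt{rb}$, as label noise of size $b$ would.

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 works out examples, and Section 5 discusses what is left open.

## 2. Accuracy of the Elastic Net

The argument for the DrSVM applies to other Lipschitz losses, so we give it in that generality. We first fix notation. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $Z$ have rows $y_ix_i^{\mathsf T}$, and put $a=Zw$ and $\beta^\perp=\beta-(w^{\mathsf T}\beta)w$. Under (2) we can write

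$$Z\beta=(w^{\mathsf T}\beta)a+\Xi\beta^\perp,\tag{4}$$

where $\Xi$ is a standard Gaussian $n\times p$ matrix independent of $a$. The $a_i$ are independent with density $f(x)=\sqrt{2/\pi}\,e^{-x^2/2}S(x/\sigma)$, whatever $w$ is. This density is log-concave and bounded below on $(0,3]$, and

$$f(x)\le\min(1,e^{x/u})\quad\text{for every positive }u\ge\sigma.\tag{5}$$

Let $H(b)$ equal $b^2$, $b^2\log(1/b)$ or $b^\kappa$ in the three cases of (3). For small $r$ and $0<b\le1/e$,

$$b_\kappa\ge r,\qquad H(b)\ge b^2,\qquad H(b)/b\ \text{is non-decreasing},\qquad H(b_\kappa)\asymp\sqrt{rb_\kappa}.\tag{6}$$

**Theorem 1.** *Let $\phi\in\mathcal L_\kappa$ be Lipschitz and not affine, with $\psi(u)>0$ for some $u>0$. If $\kappa\le2$, assume also that $\liminf_{u\to\infty}u^\kappa\psi(u)>0$. There are constants $A_1,A_2,C$, depending only on $\phi$ and $\kappa$, with the following property. Suppose that $2\le n\le p$ and $\max(r,\sigma)\le1/C$. Take $P=\|\cdot\|_1$ and*

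$$b=A_1\max(\sigma,b_\kappa),\qquad\lambda_1=A_2\sqrt{nb\log p},\qquad\lambda_2=8b\sqrt s\,\lambda_1 .$$

*Then, for every $s$-sparse unit vector $w$, the solution of (1) satisfies $\theta(\hat\beta)\le C\epsilon_\kappa$ with probability at least $0.9$.*

**Proof.** The function $\psi^{-1/\kappa}$ is convex, non-decreasing and non-constant, so $\psi(u)\le C\min(1,u^{-\kappa})$ for $u>0$. In particular, the measure $\phi''$ has positive mass on some interval $(0,U]$. By making $r$ and $\sigma$ small, we may assume $b\le\min(1/e,1/U)$.

Put $\phi_b(u)=b\phi(u/b)$, $\lambda=\lambda_1/n$ and $\mu=8\lambda\sqrt s$. Multiplying the solution by $b$ does not change its angle, so we may take $\hat\beta$ to minimize

$$J(\beta)=\frac1n\sum_i\phi_b((Z\beta)_i)+\lambda\|\beta\|_1+\frac\mu2\|\beta\|^2 .$$

Note that $\lambda\sqrt s=A_2\sqrt{rb}$. The constants below are chosen so that the failure probabilities sum to at most $0.1$.

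*The best multiple of $w$.* Let $t_0$ minimize $J(tw)$ over $t\ge0$. Almost surely, the derivative at $t=1$ exists and is at most

$$-\frac1n\sum_ia_i\psi(a_i/b)+9A_2\sqrt{rb}.$$

By (5) and Markov's inequality, the terms with $a_i<0$ contribute at most $C\sigma^2$. The variables $(a_i)_+\psi(a_i/b)$ lie in $[0,Cb]$, and their mean is at least

$$cb^2\int_0^{1/b}u\psi(u)\,du\ge cH(b).$$

Since $nb\ge d$ is large, Chebyshev's inequality shows that their average is at least $cH(b)$. By (6), $H(b)\ge A_1^2\sigma^2$ and $H(b)\ge c\sqrt{A_1}\sqrt{rb}$. The derivative is therefore negative when $A_1$ is large relative to $A_2$, and so $t_0>1$.

There are $\alpha_i\in-\partial\phi_b(t_0a_i)$, depending only on $a$, such that

$$\frac1n\sum_i\alpha_ia_i=\lambda\|w\|_1+\mu t_0.\tag{7}$$

We have $0\le\alpha_i\le C$, and $\alpha_i\le\psi(a_i/b)$ when $a_i>0$. Markov's inequality gives $\|\alpha\|^2\le Cnb$. A Gaussian tail bound then gives $\|(\Xi^{\mathsf T}\alpha)^\perp\|_\infty/n\le\lambda/2$ for a large $A_2$ that does not depend on $A_1$.

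*The basic inequality.* Write $\hat\beta=tw+h$ with $h\perp w$, and let

$$D=\frac1n\sum_i\Big[\phi_b((Z\hat\beta)_i)-\phi_b(t_0a_i)+\alpha_i\{(Z\hat\beta)_i-t_0a_i\}\Big]\ge0 .$$

Sparsity of $w$ gives $\|\hat\beta\|_1-t_0\|w\|_1\ge(t-t_0)\|w\|_1+\|h\|_1-2\sqrt s\|h\|$. When we expand $J(\hat\beta)\le J(t_0w)$, the terms linear in $t-t_0$ cancel by (7), leaving

$$D+\frac\mu2\|\hat\beta-t_0w\|^2+\frac\lambda2\|h\|_1\le2\lambda\sqrt s\,\|h\|.\tag{8}$$

Hence $\|h\|_1\le4\sqrt s\|h\|$ and $\|\hat\beta-t_0w\|\le1/2$. It follows that $t\ge1/2$ and $\tan\theta(\hat\beta)=\|h\|/t\le1$.

*Curvature.* For a large constant $A_3$, we claim that

$$\sum_{i:\,a_i\in I}((\Xi e)_i-1)_+\ge cn|I|\tag{9}$$

for all intervals $I\subset[0,3]$ of length at least $A_3r$ and all unit vectors $e$ with $\|e\|_1\le4\sqrt s$.

To see this, cut $[0,3]$ into bins of length $A_3r/4$, discarding any remainder. There are at most $p$ bins, and by Chernoff's bound they all contain at least $cA_3d$ points. Consider a bin with $m$ points. By symmetrization and contraction (Ledoux and Talagrand (1991)), the infimum over $e$ of its sum has conditional mean at least $cm-C\sqrt{md}$. This infimum is $\sqrt m$-Lipschitz in $\Xi$, so it exceeds $cm$ except with probability $e^{-cm}$. Whole bins cover at least half of $I$, and a union bound proves (9).

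The $i$th summand of $D$ is at least the integral of $|(Z\hat\beta)_i-x|$ against $\phi_b''(dx)$, taken over $x$ strictly between $t_0a_i$ and $(Z\hat\beta)_i$. The measure $\phi_b''$ has mass at least $c$ on $(0,1]$.

Fix $x\in(0,1]$. The interval $[x/t,(x+\|h\|)/t]$ lies in $[0,3]$, and it has an open subinterval $I$ of half its length that avoids $x/t_0$. For $a_i\in I$, the integrand is at least $(\pm(\Xi h)_i-\|h\|)_+$, with the same sign throughout $I$.

If $\tan\theta(\hat\beta)\ge2A_3r$, then (9) gives $D\ge c\|h\|\tan\theta(\hat\beta)$, and (8) gives $\tan\theta(\hat\beta)\le C\sqrt{rb}$. Otherwise the same bound holds because $r\le b$. ∎

## 3. The Lower Bound for Convex Penalties

Call a solution of (1) *degenerate* if it minimizes the loss term and the total penalty term separately. Such solutions have to be set aside. For example, with the hinge loss, $\sigma=0$ and no penalty, every large multiple of $w$ is a solution. A non-zero solution is never degenerate when the total penalty is minimized only at zero.

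**Theorem 2.** *Fix $0<\nu<1$ and $\kappa>1$. There are constants $c$ and $C_0$, depending only on $\nu$ and $\kappa$, with the following property. Suppose that*

$$s\ge C_0,\qquad\max(r,\sigma)\le1/C_0,\qquad n\le p^{1-\nu}.\tag{10}$$

*For every $\phi\in\mathcal L_\kappa$ and every convex $P:\mathbb R^p\to\mathbb R$, there is an $s$-sparse unit vector $w$ such that, with probability at least $0.9$,*

$$\theta(\hat\beta)\ge c\,\epsilon_\kappa$$

*simultaneously for all $\lambda_1,\lambda_2\ge0$ and all non-degenerate solutions of (1) with $|\log\|\hat\beta\||\le p^{\nu/8}$.*

**Theorem 3.** *Assume (10), with the constants for $\kappa=3$. Let $\phi$ be the hinge loss, and let $P$ be a norm with $\|\cdot\|_\infty\le P\le\|\cdot\|_1$. There is an $s$-sparse unit vector $w$ such that, with probability at least $0.8$, every solution of (1) for every non-negative $(\lambda_1,\lambda_2)\ne(0,0)$ satisfies $\theta(\hat\beta)\ge c\max(r^{2/3},\sqrt{r\sigma})$.*

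We show that any sublevel set of $P$ containing an accurate solution also contains a better fit. Section 3.2 bounds the increase in loss from moving away from $w$. Section 3.3 shows what room convexity of $P$ provides. The use of localized Gaussian widths follows Chatterjee (2014). The use of Gaussian comparison to describe overfitting through the proximal map of the loss is related to Zhou, Koehler, Sur, Sutherland and Srebro (2022).

The constant $C_0$ is chosen last. By (10), increasing it makes $s,d,n,p$ large and $(\log p)/d$ small.

### 3.1. Gaussian tools

Let $\gamma\in\mathbb R^n$ and $G\in\mathbb R^p$ be standard Gaussian vectors, independent of each other and of the data. The *width* of a bounded set $A$ is $W(A)=E\sup_{h\in A}G^{\mathsf T}h$, with $W(\emptyset)=-\infty$. Write $B(\rho)$ for the closed ball of radius $\rho$ about zero. We use three published results.

- *Concentration* (Ledoux and Talagrand (1991)). A $\rho$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\rho^2)}$. The same bound holds for the lower tail.

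- *Sudakov–Talagrand minoration* (Talagrand (2014), Proposition 2.4.9). There is a universal $L\ge1$ with the following property. If $m$ points are pairwise at least $\rho$ apart, and each non-empty set $A_j$ lies within $\rho/L$ of the $j$th point, then
$$W\Big(\bigcup_jA_j\Big)\ge\min_jW(A_j)+\frac\rho L\sqrt{\log m}.\tag{11}$$

- *Gordon's comparison* (Gordon (1988); Thrampoulidis, Oymak and Hassibi (2015), Theorem 3). For finite sets of unit vectors $\alpha$ and vectors $h$, and any real numbers $z_{\alpha h}$ and $x$,
$$\Pr\Big(\min_\alpha\max_h\,[\alpha^{\mathsf T}\Xi h+z_{\alpha h}]<x\Big)\le2\Pr\Big(\min_\alpha\max_h\,[\|h\|\alpha^{\mathsf T}\gamma+G^{\mathsf T}h+z_{\alpha h}]\le x\Big).$$

For a non-empty closed convex set $M\subset\mathbb R^n$, let $\iota_M(\alpha)=\inf_{m\in M}\alpha^{\mathsf T}m$. For unit $\alpha$ we have $\iota_M(\alpha)-\alpha^{\mathsf T}v\le\operatorname{dist}(v,M)$. Apply Gordon's comparison along a countable dense subset of the finite part of the graph of $\iota_M$. For every fixed $v$ and finite $A$, this gives

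$$\begin{aligned}&\Pr\Big(\max_{h\in A}\alpha^{\mathsf T}(v+\Xi h)-\iota_M(\alpha)<x\ \text{ for some unit }\alpha\Big)\\&\qquad\le2\Pr\Big(\max_{h\in A}\,[G^{\mathsf T}h-\operatorname{dist}(v+\|h\|\gamma,M)]\le x\Big).\end{aligned}\tag{12}$$

### 3.2. Level sets of the loss

A *loss set* is a non-empty set of the form $M=\{m\in\mathbb R^n:\sum_i\phi(m_i)\le\ell\}$ with $\phi\in\mathcal L_\kappa$. A positive multiple of a loss set is again a loss set. Since $\phi$ is non-increasing, $M$ is the closure of its interior.

Call $\chi:\mathbb R\to[0,\infty)$ a *profile* if it is non-increasing and 1-Lipschitz, and $\chi^{-1/\kappa}$ is convex.

**Lemma 1.** *If $M$ is a loss set and $v\notin M$, the projection of $v$ onto $M$ has coordinates $v_i+\chi(v_i)$ for some profile $\chi$.*

**Proof.** If $\ell=n\min\phi$, then $M=[u_0,\infty)^n$ for some $u_0$, and $\chi(v)=(u_0-v)_+$. Otherwise there is a Lagrange multiplier $\mu>0$, and $\chi(v)$ is the minimizer over $x$ of $x^2/2+\mu\phi(v+x)$. It is non-negative. The proximal map $v+\chi(v)$ is non-decreasing and 1-Lipschitz, so $\chi$ is non-increasing and 1-Lipschitz. The sign of the left derivative shows that

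$$x\le\chi(v)\iff x\le\mu\psi(v+x).$$

Let $x_j=\chi(v_j)>0$ for $j=1,2$, and let $v=\eta v_1+(1-\eta)v_2$ with $0<\eta<1$. Define $x$ by $x^{-1/\kappa}=\eta x_1^{-1/\kappa}+(1-\eta)x_2^{-1/\kappa}$, so that $x\le\eta x_1+(1-\eta)x_2$. Since $(\mu\psi)^{-1/\kappa}$ is non-decreasing and convex, its value at $v+x$ is at most $x^{-1/\kappa}$. Hence $\chi(v)\ge x$, which is the required convexity. ∎

The next lemma is the source of the exponent.

**Lemma 2.** *Given $c_1,c_2>0$, there is $c_3>0$ such that the following holds for large $C_0$. Let $0<Q\le c_3\epsilon_\kappa$ and $v=a+Q\gamma$. With probability at least $0.99$, we have $\max(\|a\|,\|\gamma\|)\le2\sqrt n$, and every profile $\chi$ with $\xi=(\chi(v_i))_{i\le n}\ne0$ satisfies*

$$\alpha^{\mathsf T}(v+\xi)\ge c_1\sqrt d\quad\Longrightarrow\quad-\alpha^{\mathsf T}\gamma\le c_2\sqrt d,\qquad\text{where }\alpha=\xi/\|\xi\|.\tag{13}$$

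**Proof.** The norm bounds fail with probability at most $2e^{-n/2}$. Put $g(v_i)=-E(\gamma_i\mid v_i)$ and $e_i=-\gamma_i-g(v_i)$, so that

$$-\alpha^{\mathsf T}\gamma=\sum_i\alpha_ie_i+\sum_i\alpha_ig(v_i).\tag{14}$$

*The first sum.* Given $v$, the $e_i$ are independent and centered. The conditional law of $\gamma_i$ is the standard Gaussian law tilted by a log-concave function. Such a law has variance at most one (Brascamp and Lieb (1976)).

Order the points by increasing $v_i$, so that the $\alpha_i$ are non-increasing. Let $T_j$ be the largest absolute partial sum of the $e_i$ within the block $2^j\le i<2^{j+1}$. Doob's inequality gives $ET_j^2\le4\cdot2^j$. Since $\sum_j2^j\alpha_{2^j}^2\le2$, summation by parts gives

$$\sum_i\alpha_ie_i\le\sum_j\alpha_{2^j}T_j\le\Big(2\sum_j2^{-j}T_j^2\Big)^{1/2}.$$

With probability $0.999$, this is at most $C\sqrt{\log n}\le c_2\sqrt d/2$ for all profiles.

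*The second sum.* Put $b=c_4b_\kappa$, where $c_4<1$ is chosen below. We show that the premise of (13) implies

$$\sum_i\alpha_ig(v_i)\le CQ\sqrt{n/\max(\sigma,b)}.\tag{15}$$

The right side is at most $Cc_3c_4^{-1/2}\sqrt d$, so a small $c_3$ then finishes the proof.

The density $f_Q$ of $v_i$ is log-concave and at most one, and differentiating the convolution gives $g=Qf_Q'/f_Q$. For $\sigma>0$ we also have

$$g(v_i)=Q\,E\{-a_i+S(-a_i/\sigma)/\sigma\mid v_i\}.\tag{16}$$

Hence $Eg(v_i)^2\le CQ^2/\sigma$. When $\sigma\ge b$, the Markov and Cauchy–Schwarz inequalities give (15).

Now let $\sigma<b$. If $c_3\le c_4$, then $Q\le b$. With probability at least $0.995$, and with constants that do not depend on $c_3$ or $c_4$,

$$\#\{v_i\le b\}\ge cnb,\qquad\#\{v_i\le5b\}\le Cnb,\qquad\sum_{v_i>b}v_i(b/v_i)^\kappa\le CnH(b),\tag{17}$$

$$\sum_ig(v_i)_+\le CnQ,\qquad\sum_{v_i<-b}g(v_i)^2\le CnQ^2/b.\tag{18}$$

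The first bound follows from $\Pr(v_i\le b)\ge\Pr(0<a_i\le b)/2$ and Chebyshev's inequality. The others follow from Markov's inequality once their means are bounded. In (17), the means are bounded using (5) and $f_Q\le1$. Unimodality gives $Eg(v_i)_+=Q\max f_Q\le Q$. For the last mean, put $u=\max(\sigma,Q)$. By (5),

$$\Pr(v_i<-b\mid\gamma_i)\le ue^{-b/u}e^{|\gamma_i|}\le(u^2/b)e^{|\gamma_i|}.$$

If $u=Q$, combine this with $g(v_i)^2\le E(\gamma_i^2\mid v_i)$. If $u=\sigma$, combine it with $g(v_i)^2\le2Q^2E(a_i^2+\sigma^{-2}\mid v_i)$, which follows from (16).

Fix a profile and let $\zeta=\chi^{-1/\kappa}$. By (17), $\|\xi\|\ge\chi(b)\sqrt{cnb}$.

Suppose first that $\zeta(5b)\ge2\zeta(b)$, which includes the case $\chi(b)=0$. Then $\chi(5b)\le\chi(b)/2$, and the Lipschitz property gives $\chi(5b)\le4b$. Thus $v_i+\xi_i\le9b$ when $v_i\le5b$, and $v_i+\xi_i\le2v_i$ otherwise. Convexity of $\zeta$ gives $\chi(x)\le\chi(b)(4b/x)^\kappa$ for $x\ge5b$. By (17) and (6),

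$$\alpha^{\mathsf T}(v+\xi)\le Cb\sqrt{nb}+\frac{CnH(b)}{\sqrt{nb}}\le CH(b)\sqrt{n/b}\le C\sqrt{c_4d}.$$

Choose $c_4$ so that this is less than $c_1\sqrt d$.

The premise of (13) then forces $\zeta(5b)<2\zeta(b)$. By convexity, $\zeta(-b)\ge\zeta(b)/2$, so $\alpha_i\le C/\sqrt{nb}$ whenever $v_i\ge-b$. Apply the first bound in (18) to these points. Apply the second, with the Cauchy–Schwarz inequality, to the remaining points. This proves (15). ∎

### 3.3. Level sets of the penalty

We draw $w$ from a finite family. Put

$$k=\lfloor s/2\rfloor,\qquad N_0=\lfloor p^{\nu/2}\rfloor,\qquad N_1=\lfloor p^{1-\nu/2}/s\rfloor,\qquad N=N_0N_1,$$

and reserve $2k$ disjoint blocks of $N$ coordinates. A *word* $\omega\in\{1,\ldots,N\}^k$ selects one coordinate in each of the first $k$ blocks. Let $e(\omega)$ equal $k^{-1/2}$ at these coordinates and zero elsewhere. Define $e'(\omega')$ in the same way on the last $k$ blocks. For a small $\delta>0$, let

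$$w(\omega,\omega')=\sqrt{1-\delta^2}\,e(\omega)+\delta\,e'(\omega').$$

We need a *packing fact*. Over an alphabet of size $m\ge N_0$, a Hamming ball of radius $k/2$ has at most $2^km^{k/2}$ words. By greedy selection, any set of at least $m^{3k/4}$ words contains at least $(m^{1/4}/2)^k\ge e^{cd}$ words that pairwise differ in more than $k/2$ places. The corresponding vectors $e(\omega)$ are pairwise at least one apart.

For a convex set $K$ and $T>0$, let $U(K,T)$ be the set of words $\omega$ for which $K$ has a point with norm in $[T,2T]$ and angle at most $2\delta$ with $e(\omega)$. Call $K$ *rich at scale $T$* if $|U(K,T)|\ge p^{-\nu/4}N^k$.

**Lemma 3.** *There are $c_R,c>0$, depending only on $\nu$, such that the following holds with $R=c_R\sqrt d$ for large $C_0$. Suppose that $\delta\le c\sqrt r$, $\|a\|\le2\sqrt n$, and $K$ is rich at scale $T$. For each $w$, with probability at least $1-4e^{-n/2}$ over $\Xi$,*

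$$Z\{K\cap B(T/2)\}\supset B(2RT).$$

**Proof.** Take $T=1$. For each $\omega\in U=U(K,1)$, choose a point $\beta_\omega\in K$ as in the definition.

In each position, split the alphabet uniformly at random into $N_1$ classes of size $N_0$, independently across positions. The $j$th *box* is the product of the $j$th classes. The expected density of $U$ in a box is at least $p^{-\nu/4}$. Hence, for some splitting, $U$ has density at least $p^{-\nu/4}/2$ in each of $m\ge p^{-\nu/4}N_1/2$ boxes.

Each of these boxes contains at least $N_0^{3k/4}$ words of $U$. Let $A_1,\ldots,A_m$ be the corresponding sets of points $\beta_\omega$. By the packing fact, each $A_j$ has at least $e^{cd}$ points that are pairwise $1/2$ apart. Thus (11), applied to singletons, gives $W(A_j)\ge c\sqrt d$.

The Minkowski average $A=(A_1+\cdots+A_m)/m$ lies in $K$ and has $W(A)\ge c\sqrt d$. Vectors $e(\omega)$ from different boxes are orthogonal, so $A\subset B(\rho)$ with

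$$\rho=2/\sqrt m+4\delta\le4p^{-\nu/8}\sqrt r+4\delta.$$

We can therefore make $\rho\sqrt n$ as small a multiple of $\sqrt d$ as we wish, and we may assume $\rho\le1/2$.

The projected set satisfies $W(A^\perp)\ge W(A)-\rho$. Apply (12) to $A^\perp$ with $M=\{0\}$ and $v=0$, and then use concentration and (4). Except with probability $4e^{-n/2}$, every unit $\alpha$ satisfies

$$\max_{\beta\in A}\alpha^{\mathsf T}Z\beta\ge W(A)-7\rho\sqrt n\ge2c_R\sqrt d$$

for a suitable $c_R$. Hence $Z(\operatorname{conv}A)\supset B(2R)$. ∎

### 3.4. Proof of Theorem 2

**The Constants**

Let $L$ be as in (11), and put

$$\delta=c_5\epsilon_\kappa,\qquad Q=3\delta,\qquad\theta_0=\delta/(2L),\qquad\Delta=c_\Delta\delta\sqrt d .$$

Choose $c_\Delta$ so that $20\Delta\le(\delta/L)\sqrt{\log m}$, where $m=e^{cd}$ is the number in the packing fact. Next choose $c_5$ so small that Lemma 3 applies, Lemma 2 applies with $c_1=c_R/2$ and $c_2=c_\Delta/6$, and

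$$Q\sqrt n\le R/4,\qquad4\delta^2\sqrt n\le\Delta.$$

This is possible because $\epsilon_\kappa\le\sqrt r$. Finally, $\epsilon_\kappa\ge r\ge p^{\nu-1}$, so a large $C_0$ ensures

$$p^{-3}\le\theta_0^2,\qquad 8/p\le\Delta\le p,\qquad Q\sqrt{2\log(2p^2)}\le\Delta/4 .$$

Call $a$ *good* if the event of Lemma 2 has conditional probability at least $1/2$ given $a$. Then $\Pr(a\text{ is good})\ge0.98$, and a good $a$ has $\|a\|\le2\sqrt n$.

**Lemma 4.** *Let $a$ be good, let $M$ be a loss set, and let $t>0$ satisfy $\operatorname{dist}(ta,M)\le2pt$. There is $\eta\in[1/(2p^2),1/2]$ such that*

$$E_\gamma\operatorname{dist}\big((1-\eta)t(a+Q\gamma),M\big)\le(1-\eta)\operatorname{dist}(ta,M)+(\eta R+\Delta)t.\tag{19}$$

**Proof.** Replacing $M$ by $M/t$, we may take $t=1$. Fix $\gamma$ in the event of Lemma 2, and put $v=a+Q\gamma$. We first find $\eta\in[0,1/2]$, depending on $\gamma$, such that

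$$\operatorname{dist}((1-\eta)v,M)-(1-\eta)\operatorname{dist}(a,M)\le\eta R+\Delta/2.\tag{20}$$

This is immediate if $(1-\eta)v\in M$ for some such $\eta$. Otherwise, let $m$ be the projection of $(1-\eta)v$ onto $M$, and let $\alpha$ be the unit vector pointing from $(1-\eta)v$ to $m$. The quantity $\iota(\eta)=\alpha^{\mathsf T}m=\iota_M(\alpha)$ is continuous in $\eta$. Since $\operatorname{dist}(a,M)\ge\iota(\eta)-\alpha^{\mathsf T}a$, the left side of (20) is at most

$$\eta\,\iota(\eta)-(1-\eta)Q\alpha^{\mathsf T}\gamma.$$

Apply Lemmas 1 and 2 to the projection of $v$ onto $M/(1-\eta)$. They show that $\iota(\eta)\ge R/2$ implies $-Q\alpha^{\mathsf T}\gamma\le\Delta/2$. By continuity, one of the following cases occurs.

- If $\iota(0)\ge R/2$, take $\eta=0$.
- If $\iota(\eta)=R/2$ for some $\eta$, take that value.
- If $\iota(1/2)<R/2$, take $\eta=1/2$. The bound is then at most $R/4+Q\sqrt n\le\eta R$.

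This proves (20).

Now round $\eta$ up to a positive multiple of $1/(2p^2)$. This costs at most $2/p\le\Delta/4$ in (20). There are $p^2$ possible values, so one fixed value works with probability at least $1/(2p^2)$ over $\gamma$. The distance is $Q$-Lipschitz in $\gamma$. By concentration, its mean exceeds the resulting bound by at most $Q\sqrt{2\log(2p^2)}\le\Delta/4$. ∎

**The Cells**

Fix $\phi$, $P$ and a good $a$. Draw $\omega$ and $\omega'$ uniformly and independently, and put $w=w(\omega,\omega')$. From now on, $K$ ranges over the sublevel sets of $P$, and $M$ over the loss sets of $\phi$.

Both families are nested and indexed by real numbers. If an event is monotone in $K$ and $M$, its union or intersection over any ranges of levels is the limit of a monotone sequence. A probability bound for fixed levels therefore holds simultaneously over those ranges.

A *cell* is a pair $(t,\tau)$, where $t$ is an integer power of $2^{1/p^3}$ with $|\log t|\le p^{\nu/8}+1$, and $\tau\in[0,p]$ is a multiple of $\Delta$. There are at most $p^6$ cells. The *scale* of a cell is the power of two $T$ with $T\le t<2T$. We say that $M$ *belongs to the cell* if

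$$\tau t\le\operatorname{dist}(ta,M)<(\tau+\Delta)t.$$

Let $\mathcal N(w,t)$ be the set of vectors with norm in $[t,2^{1/p^3}t]$ and angle at most $\theta_0$ with $w$. It lies within $2\theta_0t=\delta t/L$ of $tw$. Call $K$ *wide for $w$* in the cell if

$$W(K\cap\mathcal N(w,t))>(\tau-2\Delta)t.$$

If $\beta$ has norm in $[t,2^{1/p^3}t]$ and angle at most $2\delta$ with $w$, then (4) gives

$$|w^{\mathsf T}\beta-t|\le2\delta^2t,\qquad\|\beta^\perp\|\le Qt,\qquad\|Z\beta-ta-\Xi\beta^\perp\|\le\Delta t.\tag{21}$$

**The Main Argument**

Steps 1–3 concern one fixed cell.

*Step 1: an accurate fit requires a wide set.* Fix $w$. Let $A$ be the union of $K\cap\mathcal N(w,t)$ over all $K$ that are not wide for $w$. By monotone convergence, $W(A)\le(\tau-2\Delta)t$. We may assume that $A$ is non-empty. Then $W(A)\ge0$, so $\tau>0$.

Let $M$ belong to the cell, and let $\alpha$ be the unit vector from $ta$ to its projection onto $M$. This vector does not depend on $\Xi$. If $Z\beta\in M$ for some $\beta\in A$, then $\alpha^{\mathsf T}(Z\beta-ta)\ge\tau t$, and (21) gives

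$$\sup_{\beta\in A}\alpha^{\mathsf T}\Xi\beta^\perp\ge(\tau-\Delta)t.$$

The left side has mean at most $W(A)$ and is $Qt$-Lipschitz in $\Xi$. The event therefore has probability at most $e^{-\Delta^2/(2Q^2)}\le e^{-cd}$.

Outside an event of this probability, $K$ is wide whenever $Z\beta\in M$ for some $\beta\in K\cap\mathcal N(w,t)$ and some $M$ in the cell.

*Step 2: for most $w$, a wide set has greater width at a slightly larger radius.* Fix $\omega$. For each $\omega'$, consider the family of sets $K$ that are wide for $w(\omega,\omega')$. Each family is closed under enlarging $K$, so these families are totally ordered by inclusion. List the words $\omega'$ with the largest family first.

Except with probability $N^{-k/4}\le e^{-cd}$, the drawn word has rank at least $N^{3k/4}$. In that case, every $K$ that is wide for $w$ is wide for at least $N^{3k/4}$ vectors $w(\omega,\omega'')$. By the packing fact, at least $e^{cd}$ of these vectors are pairwise $\delta$ apart. Each makes an angle of at most $3\delta/2$ with $w$.

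Apply (11) to the corresponding sets $K\cap\mathcal N(w(\omega,\omega''),t)$. Their union has width greater than $(\tau+18\Delta)t$. Choose a finite subset $F$ of the union with width at least $(\tau+17\Delta)t$. Its points have norm at most $2^{1/p^3}t$ and satisfy (21), so

$$W(F^\perp)\ge W(F)-2\delta^2t\ge(\tau+16\Delta)t.\tag{22}$$

*Step 3: a wide and rich set contains a better fit.* Fix a $w$ for which Step 2 applies. Let $K$ be wide for $w$ and rich at scale $T$, and let $M$ belong to the cell. We show that, except with probability $8e^{-cd}$,

$$\text{some }\beta\in K\text{ has }\|\beta\|<t\text{ and }Z\beta\in\operatorname{int}M.\tag{23}$$

Take $F$ from Step 2 and $\eta$ from Lemma 4. We first show that some $\beta_1\in\operatorname{conv}F$ satisfies

$$\operatorname{dist}((1-\eta)Z\beta_1,M)<\eta Rt.\tag{24}$$

Put $v=(1-\eta)ta$ and $A=(1-\eta)F^\perp$. If no such $\beta_1$ exists, separation and (21) give a unit vector $\alpha$ with

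$$\max_{h\in A}\alpha^{\mathsf T}(v+\Xi h)-\iota_M(\alpha)\le(\Delta-\eta R)t<x,\qquad\text{where }x=(2\Delta-\eta R)t.$$

We bound the probability of this event by (12).

Let $\bar D$ be the left side of (19). Jensen's inequality gives $\operatorname{dist}(v,M)\le\bar D$. By convexity and concentration, except with probability $e^{-cd}$, every $h\in A$ satisfies

$$\operatorname{dist}(v+\|h\|\gamma,M)\le\max\{\operatorname{dist}(v,M),\operatorname{dist}(v+(1-\eta)tQ\gamma,M)\}\le\bar D+\Delta t.$$

By (22) and concentration, except with probability $e^{-cd}$,

$$\max_{h\in A}G^{\mathsf T}h\ge(1-\eta)(\tau+16\Delta)t-\Delta t.$$

Lemma 4 gives $\bar D\le\{(1-\eta)(\tau+\Delta)+\eta R+\Delta\}t$. When these three bounds are combined, $\tau$ cancels:

$$\max_{h\in A}\,[G^{\mathsf T}h-\operatorname{dist}(v+\|h\|\gamma,M)]\ge\{15(1-\eta)\Delta-3\Delta-\eta R\}t>x.$$

Thus (24) holds except with probability $4e^{-cd}$.

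By (24), some $m\in\operatorname{int}M$ lies within $\eta Rt$ of $(1-\eta)Z\beta_1$. On the event of Lemma 3, there is $\beta_2\in K\cap B(t/2)$ with $m=(1-\eta)Z\beta_1+\eta Z\beta_2$. The point $\beta=(1-\eta)\beta_1+\eta\beta_2$ lies in $K$, and

$$\|\beta\|\le(1+p^{-3}-\eta/2)t<t.$$

This proves (23). The event (23) is increasing in $K$ and $M$, so it holds for all eligible pairs at once, with the same probability bound.

*Step 4: an accurate fit requires a rich set.* Fix a scale $T$. As $K$ ranges over the sets that are not rich at this scale, the sets $U(K,T)$ are nested. Their union therefore has density less than $p^{-\nu/4}$. There are at most $4p^{\nu/8}$ scales. Except with probability $4p^{-\nu/8}$, the inclusion $\omega\in U(K,T)$ implies that $K$ is rich at scale $T$, for all $K$ and all scales.

**Conclusion**

Markov's inequality for the squared Frobenius norm gives $\|Z\|_{\rm op}<p$, except with probability $p^{-\nu}$. Hence, apart from a total probability of at most

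$$0.02+10p^6e^{-cd}+4p^{-\nu/8}+p^{-\nu}\le0.1,$$

the vector $a$ is good, $\|Z\|_{\rm op}<p$, and Steps 1–4 hold in every cell. This probability is averaged over $w$, so the same bound holds for at least one fixed $w$.

On this event, let $\hat\beta$ solve (1) for any $\lambda_1,\lambda_2\ge0$. Suppose that $|\log\|\hat\beta\||\le p^{\nu/8}$ and $\theta(\hat\beta)\le\theta_0$. Let $K=\{P\le P(\hat\beta)\}$, and let $M$ be the loss set at the level attained by $\hat\beta$.

Choose $t$ in the grid with $\hat\beta\in\mathcal N(w,t)$. Since $\operatorname{dist}(ta,M)\le\|Z(\hat\beta-tw)\|\le pt$, the set $M$ belongs to some cell $(t,\tau)$. By Step 1, $K$ is wide. The angle between $\hat\beta$ and $e(\omega)$ is at most $2\delta$, so by Step 4, $K$ is rich. Let $\beta$ be the point given by (23).

All points near $\beta$ have loss no greater than that of $\hat\beta$. By optimality of $\hat\beta$, their total penalty is at least that of $\hat\beta$, which in turn is at least that of $\beta$. Thus $\beta$ is a local minimizer of the total penalty. By convexity, both $\beta$ and $\hat\beta$ minimize it globally.

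Optimality now forces $\beta$ and $\hat\beta$ to have equal loss. The convex loss term then has a local maximum at $\beta$. It is therefore constant near $\beta$, and this constant is its global minimum. Hence $\hat\beta$ is degenerate.

Every non-degenerate solution in the stated range of norms thus has $\theta(\hat\beta)>\theta_0=c\,\epsilon_\kappa$. ∎

### 3.5. Proof of Theorem 3

The total penalty is minimized only at zero, so no non-zero solution is degenerate. The zero solution has angle $\pi/2$. It remains to remove the restriction on the norm.

The matrix $Z$ has the same singular values as the Gaussian input matrix, and $p/n\ge p^\nu$ is large. With probability at least $0.9$, all $n$ singular values lie in $[\sqrt n,p)$. We work on this event and on the event of Theorem 2.

There is a vector $\beta^\circ$ with $Z\beta^\circ=(1,\ldots,1)^{\mathsf T}$ and $\|\beta^\circ\|\le1$. It has zero loss, and $P(\beta^\circ)\le\sqrt p$. Any $\beta$ with $\|\beta\|>p$ has $P(\beta)>\sqrt p$, and hence a larger objective value. So every solution has $\|\hat\beta\|\le p$.

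If $0<\|\hat\beta\|<1/p$, all margins are below one, and the optimality condition is

$$\sum_iy_ix_i\in\lambda_1\partial P(\hat\beta)+\lambda_2\hat\beta.$$

Multiply $\hat\beta$ by $u=1/(p\|\hat\beta\|)$. The margins stay below one, and the subdifferential of the norm does not change. Thus $u\hat\beta$ solves (1) with parameters $(\lambda_1,\lambda_2/u)$. It has norm $1/p$ and the same angle as $\hat\beta$.

It therefore suffices to consider solutions with norm in $[1/p,p]$, and Theorem 2 covers these. ∎

## 4. Examples

We assume (10) throughout this section. Statements about all convex penalties refer to the solutions covered by Theorem 2.

*The DrSVM.* By Theorems 1 and 3, its worst-case error under the best tuning has exact order $\max(r^{2/3},\sqrt{r\sigma})$. The lower bound covers the whole two-parameter family of solutions. It therefore applies to cross-validation and to any other rule for choosing $(\lambda_1,\lambda_2)$. By Theorem 2, replacing the $L_1$-norm with another convex penalty improves the worst-case error by at most a constant factor.

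*Penalized logistic regression.* For $\sigma>0$, model (2) is a correctly specified logistic model with coefficient norm $1/\sigma$. The best order for convexly penalized maximum likelihood stops improving once this norm exceeds $r^{-1/3}$. At $\sigma=r^{1/2}$, for example, it is $r^{2/3}$. The algorithm of Matsumoto and Mazumdar (2025) attains $r^{3/4}$ there, up to logarithms.

*Generalized DWD.* With $\sigma=0$ and $q=1/2$, the elastic net attains $r^{3/4}$. As $q$ decreases to zero, the exponent $(q+1)/(2q+1)$ increases to one, with constants that depend on $q$. A heavier tail in the loss thus gives a polynomial gain that no convex penalty gives to the hinge loss.

## 5. Discussion

In the sparse Gaussian model, and within the scope of Theorem 2, the elastic net is a rate-optimal convex penalty for each loss in Table 1. The remaining gap to the best known rate is determined by the loss. Several questions lie outside these results.

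- The penalty is convex and fixed before the data are seen. Non-convex penalties, and penalties with weights from a pilot fit, are not covered. It would be useful to know how many reweighting steps the hinge loss needs to reach order $r$.
- The tuning in Theorem 1 uses $s$ and $\sigma$. We have not analyzed a rule that selects the parameters from the data.
- We fit no intercept, and the inputs are independent. The lower bound applies to any larger class of distributions that contains (2), but we have not found the best rate for strongly correlated groups of variables.
- Theorem 3 removes the restriction on $\|\hat\beta\|$ for the hinge loss with a broad class of norms. We have not removed it for general losses and penalties.
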